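# Global Stability of Platoon Model Predictive Control without the Terminal Constraint, Uniformly in Platoon Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A terminal constraint secures the stability of platoon model predictive control (MPC), but reaching the equilibrium takes a prediction horizon that grows with the platoon. This paper gives conditions under which the constraint can be removed at every horizon. We consider equally weighted double-integrator vehicles with time-headway spacing behind a constant-speed leader. They obey acceleration, speed, safe-distance and relative-speed limits, the last being redundant for large headways. If the control weight is below an explicit threshold, no terminal ingredient is needed. For arbitrary weights, a sufficiently large quadratic terminal penalty is enough. Neither condition depends on the platoon size or the initial state. In both cases the MPC stays feasible, converges from every admissible state, and satisfies a string stability estimate that is uniform in platoon size.

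## 1. Introduction

An MPC for a platoon of connected and automated vehicles (CAVs) must remain feasible and must remove the spacing and speed errors. The usual way to obtain both is a terminal constraint [2], [3]. Zhang and Du [1] studied its price for a platoon-centered MPC with time-headway spacing. Their sufficient horizon is a sum over all vehicles, which they regard as too expensive. They suggest, without proof, that applications may omit the constraint. The underlying question is whether one fixed horizon can stabilize platoons of every length from every safe state.

The available theory does not answer this question. The stability analyses of platoon-centered MPC in [4], [5] treat the closed loop with inactive constraints. General results without terminal constraints use a local control Lyapunov function or a weighted tail [6], [7], or a bound on the optimal cost relative to the stage cost [8]–[10]. For a platoon, this ratio grows at least linearly with the number of vehicles (Remark 1). Explicit feedback laws with safety and string stability guarantees are known [11], but their analysis does not cover an optimizing controller.

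This paper answers the question for the nominal model of [1, Section 3.2], with the same weights for all vehicles and a constant-speed leader. We add one relative-speed limit, which is redundant when the headway is large. For every horizon $P\ge1$ we prove global stability, uniformly in platoon size, in two cases:

- **Theorem 1:** there is no terminal ingredient, and the control weight is below an explicit threshold. For large headways the threshold is cubic in the headway. Proposition 1 shows that no threshold valid for all horizons has a higher order.
- **Theorem 2:** the weights are arbitrary, and the terminal state is penalized with a weight of at least $M_0P^3$, where $M_0$ is independent of the platoon size.

The proofs build on three known ideas: adding a storage function to the optimal cost [8], comparing the tails of an optimal plan with other plans [9], and weighting the last stage heavily [12]. Our main storage function is a convex entropy, in the sense of Lax [13], of the kinematic wave traffic model. The entropy dissipates speed differences, the optimization dissipates spacing errors, and each absorbs the error terms of the other.

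Section 2 states the model. Section 3 proves feasibility and stability, and Section 4 concludes.

## 2. MPC Model

CAVs $1,\dots,n$ follow a leader $0$ of constant speed $v_0\in(v_{min},v_{max})$. At each step the controller solves the following problem and applies the first input.

$$\textbf{Min }\ \frac12\sum_{p=1}^{P}\Big[q_z\|z(p)\|^2+q_{z'}\|z'(p)\|^2+\tau^2\omega_1\|u(p-1)\|^2\Big]+\frac M2\Big[q_z\|z(P)\|^2+\Big(q_{z'}+\frac{\omega_1}{\delta_1^2}\Big)\|z'(P)\|^2\Big]\tag{1}$$

subject to, for every CAV and every prediction step,

$$x_i(p+1)=x_i(p)+\tau v_i(p)+\tfrac{\tau^2}{2}u_i(p),\qquad v_i(p+1)=v_i(p)+\tau u_i(p),\tag{2}$$

$$a_{min,i}\le u_i\le a_{max,i},\tag{3}$$

$$v_{min}\le v_i\le v_{max},\tag{4}$$

$$x_{i-1}-x_i\ge L_i+\delta_1\tau v_i+\tfrac\tau2(v_i-v_{i-1}),\tag{5}$$

$$|v_{i-1}-v_i|\le B:=\delta_1\tau\bar a,\tag{6}$$

$$z_i=x_{i-1}-x_i-L_i-\delta_1\tau v_i-\tfrac\tau2(v_i-v_{i-1})-\delta,\qquad z_i'=v_{i-1}-v_i.\tag{7}$$

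Here $q_z,\omega_1>0$, $q_{z'},M,\delta\ge0$ and $\delta_1\ge1$. The number $\bar a>0$ satisfies $a_{min,i}\le-\bar a$ and $a_{max,i}\ge\bar a$ for all $i$. Norms are Euclidean.

Equation (5) is the safe distance of [1], with the value $\delta_2=1/2$ chosen there. The terminal constraint of [1] is absent, and $M=0$ gives the original objective with scalar weights. Equation (6) is the added limit. It follows from (4) if $\delta_1\ge(v_{max}-v_{min})/(\tau\bar a)$, which is a two-sided version of the headway choice in [1, Lemma 1].

A state is *admissible* if it satisfies (4)–(6). A step or plan is admissible if it also satisfies (2) and (3).

**Definition 1.** The MPC is *uniformly globally stable* if there is a constant $C$, independent of $n$, with the following property. From every admissible state the MPC is feasible at all steps, $(z(k),z'(k))\to0$, and $w_i=v_i-v_0$ satisfies

$$\sup_k\big(\|z(k)\|^2+\|w(k)\|^2\big)+\sum_{k\ge0}\big(\|z'(k)\|^2+\|u(k)\|^2\big)+\max_i\sum_{k\ge0}w_i(k)^2\le C\big(\|z(0)\|^2+\|w(0)\|^2\big).\tag{8}$$

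We now normalize the model. Let $(D\phi)_i=\phi_i-\phi_{i-1}$, where components with index at most $0$ are zero. Set

$$h=\delta_1,\quad y=\frac z{h\tau},\quad X=(y,w),\quad g=y+w,\quad d=Dw=-z',\quad s=\|d\|^2,\quad \nu=h\tau u.$$

By (2) and (7), a step $X\to X^+$ satisfies

$$w^+=w+\nu/h,\qquad g^+=g-d^+/h,\qquad h(y^+-y)=-d^+-\nu.\tag{9}$$

Define

$$\mu=\frac{q_{z'}}{q_z\tau^2h^2},\qquad \rho=\frac{\omega_1}{q_z\tau^2h^4},\qquad f_\lambda(X)=\|y\|^2+(\mu+\lambda)s.$$

Write $\nu(j)$ for the input that leads to $X(j)$, and let $\ell(j)=f_0(X(j))+\rho\|\nu(j)\|^2$. Up to a constant factor, the optimal cost with horizon $N$ is

$$V_N(X)=\min\Big\{\sum_{j=1}^N\ell(j)+Mf_\rho(X(N))\Big\},\qquad V_0=Mf_\rho.$$

From now on $N=P-1$ and $H=V_{N+1}-V_N$. By the principle of optimality, the closed loop satisfies

$$V_P(X(k))-V_P(X(k-1))=H(X(k))-\ell(k).\tag{10}$$

## 3. MPC Feasibility and Stability without the Terminal Constraint

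Section 3.1 proves feasibility and gives a stability criterion. Sections 3.2 and 3.3 verify the criterion by bounding $H$, first without and then with the terminal penalty.

### 3.1. MPC sequential feasibility

Let $R=(I+D/h)^{-1}$. It commutes with $D$, and it is an averaging operator:

$$(R\phi)_i=\sum_{j\ge0}h(h+1)^{-j-1}\phi_{i-j}.\tag{11}$$

Put $[\phi]^2=2\langle\phi,D\phi\rangle=\|D\phi\|^2+\phi_n^2$, and note that $\|D^T\phi\|\le[\phi]$.

**Lemma 1.** For every vector $\phi$ and integer $J\ge1$:

(a) $[R\phi]^2/h\le\|\phi\|^2-\|R\phi\|^2\le2[R\phi]^2/h$;

(b) $\|DR^J\phi\|\le\sqrt{h/J}\,\|\phi\|$;

(c) $\|\phi\|^2-\|R^J\phi\|^2\le4J^3(\|\phi\|^2-\|R\phi\|^2)$.

**Proof:** Expanding $\|\phi\|^2=\|R\phi+DR\phi/h\|^2$ gives (a). In particular, $\|R\|\le1$. The numbers $\|DR^j\phi\|^2$, $j\ge1$, are therefore nonincreasing, and by (a) their sum is at most $h\|\phi\|^2$. This gives (b).

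Since $R^j\phi=R\phi-h^{-1}\sum_{l=2}^jDR^l\phi$, we have $|(R^j\phi)_n|\le j[R\phi]$. Hence $[R^j\phi]^2\le2j^2[R\phi]^2$, and summing (a) gives (c). ∎

Let $\mathcal I=[v_{min}-v_0,\,v_{max}-v_0]$, and let $\hat g_i$ be the point of $\mathcal I$ nearest to $g_i$. Define

$$e=\hat g-w,\qquad F=\langle y,e\rangle.$$

The component $e_i$ is the part of the spacing error that a change of speed within the limits could remove. It lies between $0$ and $y_i$, so $F\ge\|e\|^2$. With $\bar v=v_{max}-v_{min}$, set

$$K=\Big\lceil\frac{2\bar v}{B}\Big\rceil,\qquad \kappa=\min\Big\{\frac1{3K(h+1)^K},\ \frac1{h(2+\mu)}\Big\},\tag{12}$$

$$\Phi_tX=\big(y-te,\ R(w+te)\big).$$

We call $\Phi_0$ the *hold*, because it keeps every spacing error fixed. Its input is the nominal safety bound of [1, Lemma 1] at zero slack.

**Lemma 2.** If $X$ is admissible and $0\le t\le\kappa$, then $X\to X^+=\Phi_tX$ is an admissible step with input $\nu=hte-d^+$. Moreover, $s^+\le s+ht^2\|e\|^2$, and for $\lambda\ge0$,

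$$f_\lambda(\Phi_tX)\le f_\lambda(X)-2tF+t^2\big(1+(\mu+\lambda)h\big)\|e\|^2.\tag{13}$$

In particular, the MPC is sequentially feasible and $V_P\le(P+M)f_\rho$.

**Proof:** The identity $w^++d^+/h=w+te$ gives (9) and the formula for $\nu$. Every component of $w+te$ lies in $\mathcal I$, so (11) gives (4). Constraint (5) says $z_i\ge-\delta$. It is preserved because $y_i^+$ lies between $0$ and $y_i$.

The entries $d_i,\dots,d_{i-K+1}$ sum to $w_i-w_{i-K}\le KB/2$, so one of them is at most $B/2$. Equation (11) and the symmetric argument give

$$|(Rd)_i|\le B-\frac{hB}{2(h+1)^K}.$$

Now $d^+=R(d+tDe)$ and $|e_i|\le\bar v$. Hence $|d_i^+|$ and $|\nu_i|$ are both at most $|(Rd)_i|+(h+2)t\bar v$, which is at most $B$ by (12). This proves (6) and (3).

Taking the inner product of $d^++Dd^+/h=d+tDe$ with $2d^+$ gives

$$2s^++[d^+]^2/h\le s+s^++2t\|e\|[d^+].$$

Thus $s^+\le s+ht^2\|e\|^2$, and (13) follows. A hold step costs $f_\rho(\Phi_0X)\le f_\rho(X)$, so repeated holding proves the last statement. ∎

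The entropy is $E(X)=\sum_i\int_0^{g_i}\hat\xi\,\mathrm d\xi$, where $\hat\xi$ is the point of $\mathcal I$ nearest to $\xi$. It is convex in $g$, has gradient $\hat g$, and satisfies

$$\tfrac12\|\hat g\|^2\le E\le\tfrac12\|g\|^2,\qquad \|w\|^2\le4E+2\|y\|^2.\tag{14}$$

**Lemma 3.** Every admissible step satisfies

$$4h(E^+-E)\le4\|e^+\|^2-s^+-2(w_n^+)^2.\tag{15}$$

Furthermore, the MPC is uniformly globally stable if there are a function $\mathcal L$ and constants $c,C>0$, independent of $n$, such that $c(V_P+E)\le\mathcal L\le C\|X\|^2$ and, in closed loop,

$$\mathcal L(X(k))-\mathcal L(X(k-1))\le-c\big(\|e(k)\|^2+s(k)+\|\nu(k)\|^2\big).\tag{16}$$

**Proof:** By convexity and (9),

$$h(E^+-E)\le-\langle w^++e^+,d^+\rangle\le-\tfrac12[w^+]^2+\|e^+\|^2+\tfrac14s^+.$$

This is (15).

Summing (16) bounds $V_P$, $E$ and $\sum_k(\|e\|^2+s+\|\nu\|^2)$ by a constant times $\|X(0)\|^2$. Since $\|y(k)\|^2\le V_P(X(k-1))$, this and (14) bound the first two terms of (8). For the third term, sum (15) over time for the subplatoon $1,\dots,i$.

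Finally, $d(k)\to0$ and $e(k)\to0$, so $w(k)\to0$ and $\hat g(k)\to0$. As $0$ is interior to $\mathcal I$, also $g(k)\to0$ and $y(k)\to0$. ∎

### 3.2. MPC stability without a terminal penalty

In this subsection $M=0$. Lemma 4 compares an optimal plan with holding. Lemma 5 applies this comparison to all tails of the plan, with a total loss that stays bounded as the horizon grows. For an integer $m\ge1$, write $m_*=\min(m,h)$, and put $0_*=1$.

**Lemma 4.** Suppose $\rho h\le1/36$ and $8\rho\le\lambda\le1/128$. Let $X(0),\dots,X(m)$ be optimal for the horizon $m\ge1$, and let $\bar f_0$ and $\bar s$ be the averages of $f_0$ and $s$ over $j=1,\dots,m$. Then

$$\bar f_0+\lambda\Big(1-\frac{m_*}{2m}\Big)\bar s\le f_\lambda(X(0)).$$

**Proof:** A tilde denotes the plan that holds throughout, so $\tilde y(j)=y(0)$ and $\tilde d(j)=-\tilde\nu(j)=R^jd(0)$. Let $\Delta$ denote the optimal plan minus this plan. Sums run over $j=1,\dots,m$ unless stated otherwise. Set

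$$Z^2=\sum\|\Delta y\|^2,\qquad \Theta=\sum\big(s(0)-\tilde s(j)\big),\qquad W=m_*s(0)+\Theta.$$

*Step 1: the deviation.* By (9),

$$h\|\Delta g(j)\|^2-h\|\Delta g(j-1)\|^2\le-2\langle\Delta w+\Delta y,\Delta d\rangle=\|\Delta y\|^2-\|\Delta d+\Delta y\|^2-(\Delta w_n)^2,$$

where the right side is taken at step $j$. Since $\Delta g(0)=0$, summation gives

$$\|\Delta g(j)\|\le Z/\sqrt h,\qquad \sum(\Delta w_n)^2\le Z^2,\qquad \sum\|\Delta d\|^2\le4Z^2.\tag{17}$$

*Step 2: the cross term.* We claim that $\Lambda=\sum\langle\tilde d,\Delta d\rangle$ satisfies

$$|\Lambda|\le2\sqrt W\,Z.\tag{18}$$

For $m\le h$ this follows from (17) and the Cauchy–Schwarz inequality. For $m>h$, put $\beta_j=\|D\tilde d(j)\|$, which is nonincreasing in $j$. Lemma 1(a) gives

$$\sum_{l=1}^j\big(\beta_l^2+\tilde d_n(l)^2\big)\le h\big(s(0)-\tilde s(j)\big).\tag{19}$$

By the Cauchy–Schwarz and Chebyshev sum inequalities,

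$$\Big(\sum\beta_j\Big)^2\le m\sum\beta_j^2\le2\sum(m-j+1)\beta_j^2\le2h\Theta.$$

Summation by parts over the vehicles gives, at each step,

$$|\langle\tilde d,D\Delta w\rangle|\le|\tilde d_n||\Delta w_n|+\beta_j\big(\|\Delta y\|+\|\Delta g\|\big).$$

With (17) and (19), this yields $|\Lambda|\le(\sqrt{2hs(0)}+\sqrt{2\Theta})Z$, which proves (18).

*Step 3: the control cost.* We claim that $T=-2\rho\sum\langle\nu,\Delta\nu\rangle$ satisfies

$$T\le Z^2/4+\rho W.\tag{20}$$

For $m\le h$, use $-2\langle\tilde\nu+\Delta\nu,\Delta\nu\rangle\le\|\tilde\nu\|^2/2\le s(0)/2$. For $m>h$, Equation (9) and summation by parts in time give

$$\sum\langle\tilde\nu,\Delta\nu\rangle=\Lambda+h\langle\tilde d(m),\Delta y(m)\rangle+\sum_{j<m}\langle D\tilde d(j+1),\Delta y(j)\rangle.$$

By (19), the last two terms together have absolute value at most

$$\Big(h^2\tilde s(m)+\sum\beta_j^2\Big)^{1/2}Z\le h\sqrt{s(0)}\,Z\le\sqrt{hW}\,Z.$$

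Therefore

$$T\le-2\rho\sum\langle\tilde\nu,\Delta\nu\rangle\le6\rho\sqrt{hW}\,Z\le Z^2/4+36\rho^2hW,$$

which proves (20).

*Step 4: optimality.* The admissible plans form a convex set, so the derivative of the cost toward the hold plan is nonnegative:

$$\sum\big(\langle y,\Delta y\rangle+\mu\langle d,\Delta d\rangle+\rho\langle\nu,\Delta\nu\rangle\big)\le0.$$

Use $2\langle\phi,\Delta\phi\rangle=\|\phi\|^2-\|\tilde\phi\|^2+\|\Delta\phi\|^2$ and $f_0(\tilde X(j))\le f_0(X(0))$. This gives

$$m\big(\bar f_0-f_0(X(0))\big)\le T-Z^2.$$

By (17) and (18), $m(\bar s-s(0))\le-\Theta+4\sqrt WZ+4Z^2$. Combining these two bounds with (20),

$$m\big(\bar f_0+\lambda\bar s-f_\lambda(X(0))\big)\le-(\tfrac12-4\lambda)Z^2-\lambda\Theta+(\rho+16\lambda^2)W.\tag{21}$$

The assumptions give $\rho+16\lambda^2\le\lambda/4$. Also $ms(0)=\Theta+\sum\tilde s\le\Theta+2m\bar s+8Z^2$, so $W\le2\Theta+8Z^2+2m_*\bar s$. The right side of (21) is thus at most $\lambda m_*\bar s/2$. ∎

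**Lemma 5.** If $\rho h\le2^{-13}$, then for every $N\ge0$ and every admissible $X$,

$$H(X)\le f_0(X)-\frac{\kappa N_*}{120}\|e\|^2+33\rho N_*s.$$

**Proof:** The step $\Phi_\kappa$ costs at most $f_{2\rho}(\Phi_\kappa X)+2\rho h^2\kappa^2\|e\|^2$. By (12) and (13),

$$f_{2\rho}(\Phi_\kappa X)+2\rho h^2\kappa^2\|e\|^2\le f_{2\rho}(X)-\kappa\|e\|^2.\tag{22}$$

This settles $N=0$. Let $N\ge1$.

We first bound $V_N$ by repeating $\Phi_\kappa$. Let $\bar w=\max\mathcal I$. If $y_i\ge0$, then $e_i=\min(y_i,\bar w-w_i)$, and (11) gives

$$y_i^+\ge(1-\kappa)e_i,\qquad \bar w-w_i^+\ge\tfrac h{h+1}(1-\kappa)e_i.$$

The case $y_i<0$ is symmetric, so $|e_i^+|\ge\frac h{h+1}(1-\kappa)|e_i|$. Because $\kappa\le1/(2h)$, after $l\le h$ steps we still have $\|e(l)\|^2\ge\|e\|^2/30$. By (22), stage $j$ costs at most $f_{2\rho}(X)-\kappa j_*\|e\|^2/30$. Since $j_*\ge jN_*/N$,

$$V_N(X)/N\le f_{2\rho}(X)-\kappa N_*\|e\|^2/60.\tag{23}$$

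Now take the optimal plan of length $N$. Put $\lambda_m=16\rho hm/(m+h)$, so that $8\rho\le\lambda_m\le16\rho m_*\le2^{-9}$. Let $A_m$ be the average of $f_{\lambda_m}$ over the last $m$ states.

Tails of an optimal plan are optimal. For $1\le m<N$, Lemma 4 applied to the last $m$ steps with $\lambda=\lambda_{m+1}$ gives

$$A_{m+1}\ge\bar f_0+\lambda_{m+1}\Big(1-\frac{m_*}{2m(m+1)}\Big)\bar s\ge A_m,$$

where the averages are over the last $m$ states. The second inequality holds because

$$\frac{\lambda_m}{\lambda_{m+1}}=1-\frac h{(m+1)(m+h)},\qquad \frac{m_*}{2m}\le\frac h{m+h}.$$

Appending a hold step to the plan gives $H(X)\le f_\rho(X(N))\le A_1\le A_N$.

For the whole plan, Lemma 4 with $\lambda=4\lambda_N$ gives $\bar f_0+2\lambda_N\bar s\le f_0(X)+4\lambda_Ns$. Also $\bar f_0\le V_N/N$. Averaging these two inequalities and using (23),

$$A_N\le f_0(X)-\frac{\kappa N_*}{120}\|e\|^2+(2\lambda_N+\rho)s.$$

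Since $2\lambda_N+\rho\le33\rho N_*$, the lemma follows. ∎

**Theorem 1.** Let $M=0$, let $\kappa$ be given by (12), and suppose

$$\omega_1\le\frac{\kappa\,q_z\tau^2\delta_1^4}{20000}.\tag{24}$$

Then the MPC (1)–(7) is uniformly globally stable for every horizon $P\ge1$.

**Proof:** Condition (24) says $\rho\le\kappa/20000$, which implies $\rho h\le2^{-13}$. Put $\gamma=\kappa N_*/600$ and $\mathcal L=V_P+4h\gamma E$. Then $33\rho N_*\le0.99\gamma$. By (10), Lemma 5 and (15),

$$\mathcal L(X(k))-\mathcal L(X(k-1))\le-\gamma\|e(k)\|^2-0.01\gamma\,s(k)-\rho\|\nu(k)\|^2.$$

Lemma 2 and (14) give the required bounds on $\mathcal L$, so Lemma 3 applies. ∎

If $\delta_1\tau\bar a\ge2\bar v$ and $\mu\le4$, then $\kappa\ge1/(6\delta_1)$. Thus (24) allows control weights of order $q_z\tau^2\delta_1^3$ for all large headways. This order cannot be improved in a statement that covers all horizons.

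**Proposition 1.** Let $M=0$, $P=1$, $\delta>0$ and $\omega_1>\frac12q_z\tau^2\delta_1^2(\delta_1+1)$. Then (8) does not hold with a constant independent of $n$.

**Proof:** Near the origin no constraint is active. With $A=I+D/h$, the closed loop there is

$$(A^TA+\mu D^TD+\rho h^2I)w^+=A^Tg+\rho h^2w,\qquad g^+=g-Dw^+/h.$$

By scaling the initial state, (8) would bound all powers of this linear map uniformly in $n$.

Center the platoon in $\mathbb Z$ and extend $D$ by zero. As $n\to\infty$, the operators $D$ and $D^T$ converge strongly to their doubly infinite versions. The operator on the left is bounded below by $\rho h^2I$, so its inverse converges strongly too. The doubly infinite map is therefore power bounded. Its Fourier symbol is continuous and so has no eigenvalue of modulus above $1$.

Let $\chi=1-\exp(-\mathrm i\theta)$. The number $1/(1-b)$ is an eigenvalue at frequency $\theta$ if

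$$(1+\bar\chi/h)(b+\chi/h)+\mu|\chi|^2b+\rho h^2b^2=0.$$

This equation has a root $b=-\chi/h-\rho\chi^2+O(\theta^3)$, for which

$$|1-b|^2=1+\Big(\frac{h+1}{h^2}-2\rho\Big)\theta^2+O(\theta^3).$$

The assumption on $\omega_1$ makes this less than $1$ for small $\theta\ne0$, a contradiction. ∎

### 3.3. MPC stability for arbitrary weights

We now allow any $\rho>0$ and use the terminal penalty. Lemma 6 shows that extending the horizon incurs, up to small errors, only the control cost of the smoothed speed differences $R^Jd$. Lemma 7 shows that every admissible trajectory pays essentially this cost anyway.

Fix $\epsilon\in(0,1)$, and set $J=\lceil\epsilon^{-4}\rceil$ and $t=\kappa/(1+\rho)$. In this subsection, $C$ denotes constants that depend only on $h$, $\mu$ and $\rho$.

**Lemma 6.** There is $M_0=M_0(\epsilon,h,\mu,\rho)$ such that, for every $P\ge1$, every $M\ge M_0P^3$ and every admissible $X$,

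$$H(X)\le f_0(X)+\rho\|R^Jd\|^2-tF+C\epsilon(s+F).$$

**Proof:** Write $\alpha=\mu+\rho$, $f=f_\rho$ and $Q(X)=\alpha(\|d\|^2-\|R^Jd\|^2)$. Both $f$ and $Q$ are quadratic forms, and $0\le Q\le f$. It suffices to prove

$$H(X)\le f(X)-Q(X)-tF+C\epsilon(s+F).\tag{25}$$

Take $M\ge4J^3/\epsilon$. By Lemma 1(c) and (13), every admissible state satisfies

$$M\big(f(X)-f(\Phi_0X)\big)\ge Q(X)/\epsilon,\qquad f(\Phi_tX)\le f(X)-tF.\tag{26}$$

If $N=0$, mix the steps $\Phi_0$ and $\Phi_t$ with weights $M/(M+1)$ and $1/(M+1)$. Convexity gives

$$V_1(X)\le Mf(\Phi_0X)+f(\Phi_tX)+C(s+F)/M,$$

and (26) yields (25). Let $N\ge1$, take the optimal plan of length $N$, and set

$$Y=Nf(X)-\sum_j\ell(j),\qquad G=f(X)-f(X(N)).$$

Comparison with holding shows that $Y+MG=(N+M)f(X)-V_N(X)\ge0$.

*Step 1: the running gain $Y$ is small compared with the terminal gain.* Put $S=\sum_j(\|y\|^2-\|y(j)\|^2)$ and $U=\sum_j\|\nu(j)\|^2$. Then

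$$Y\le S-\rho U+N\alpha s.$$

Consider the plan that follows the optimal plan up to a step $j\in\{1,\dots,N\}$ minimizing $\|y(j)\|$, and then holds. The $y$-part of its cost is at most $(N+M)(\|y\|^2-S/N)$. By (9) and $\|D\|\le2$, its vectors $d$ and $\nu$ have norm at most $\sqrt s+2\sqrt{NU}$.

Mix this plan, with weight $\theta=\rho/(8\alpha N^2)$, with the plan that holds throughout. The vectors $d$ and $\nu$ of the mixture have squared norm at most $2s+8\theta^2NU$. Hence

$$V_N(X)\le(N+M)\Big[f(X)+\alpha s-\frac\theta N(S-\rho U)\Big].$$

It follows that $Y\le CN^3\big((Y+MG)/M+s\big)$. For large $M_0$ this gives $Y\le\frac\epsilon2(Y+MG+Ms)$. If $G+s<0$, then $Y<0$ and $G<0$, contradicting $Y+MG\ge0$. Thus $G+s\ge0$, and

$$Y\le\epsilon M(G+s).\tag{27}$$

*Step 2: the terminal state.* Appending a hold step and using (26) gives

$$H(X)\le H':=f(X(N))-Q(X(N))/\epsilon.$$

Let $\tilde X$ be the final state of the plan that applies $\Phi_t$ once and then holds. Its running cost is at most $Nf(X)+C(s+F)$. The objective is a positive semidefinite quadratic form minimized over a convex set. So this plan costs at least $V_N(X)+Mf(X(N)-\tilde X)$. With (27),

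$$f(X(N))+f(X(N)-\tilde X)\le f(\tilde X)+\epsilon G+C\epsilon(s+F).$$

Young's inequality gives

$$f(X(N)-\tilde X)\ge Q(X(N)-\tilde X)\ge(1-\epsilon)Q(\tilde X)-Q(X(N))/\epsilon.$$

Since $Q(\tilde X)\le C(s+F)$, we obtain

$$H'\le(f-Q)(\tilde X)+\epsilon G+C\epsilon(s+F).$$

Here $\tilde y=y-te$ and $\tilde d=R^N(d+tDe)$. Lemma 1(b) gives $\|R^J\tilde d\|\le\|R^Jd\|+\sqrt h\,\epsilon^2\|e\|$, so

$$(f-Q)(\tilde X)\le(f-Q)(X)-tF+C\epsilon(s+F).$$

Finally, $G\le f(X)-H'$. Therefore

$$(1+\epsilon)\big(f(X)-H'\big)\ge Q(X)+tF-C\epsilon(s+F).$$

As $Q(X)+tF\le C(s+F)$, this proves (25). ∎

For real numbers $a$ and $b$, let $\sigma(a,b)=a\cdot\operatorname{sgn}(b)\min(|b|,|a|/\epsilon)$. Define

$$r=(R^J)^TR^Jd,\qquad \Psi(X)=\sum_i\sigma(r_i,y_i)+\frac\epsilon2\|y\|^2.$$

**Lemma 7.** Every admissible step satisfies

$$\|R^Jd^+\|^2-\|\nu\|^2\le2h\big(\Psi(X)-\Psi(X^+)\big)+C\epsilon\,\mathcal E,\qquad \mathcal E=F^++s^++\|\nu\|^2.$$

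**Proof:** Write $\dot y=y^+-y$ and $\dot r=r^+-r$. By (9) and Lemma 1(b), $\|\dot y\|^2\le2\mathcal E$ and $\|\dot r\|\le\epsilon^2\|\nu\|$. Moreover,

$$\|\nu\|^2\ge\|R^J(d^++h\dot y)\|^2\ge\|R^Jd^+\|^2+2h\langle r^+,\dot y\rangle.\tag{28}$$

The function $\sigma$ is continuous and piecewise smooth, with $|a-\partial_b\sigma|\le\epsilon|b|$ and $|\partial_a\sigma|\le2|a|/\epsilon$. Changing one argument at a time gives

$$r_i^+\dot y_i\ge\sigma(r_i^+,y_i^+)-\sigma(r_i,y_i)-\epsilon(|y_i^+|+|\dot y_i|)|\dot y_i|-\frac2\epsilon(|r_i^+|+|\dot r_i|)|\dot r_i|.\tag{29}$$

After summation over $i$, every error term except $\epsilon\sum_i|y_i^+\dot y_i|$ is at most $C\epsilon\mathcal E$.

We bound the remaining term using the speed limits. For every $\xi\in\mathcal I$, the projection property gives

$$(g_i^+-\hat g_i^+)(\xi-w_i^+)\le(g_i^+-\hat g_i^+)e_i^+\le y_i^+e_i^+.$$

Now $y_i^+=(g_i^+-\hat g_i^+)+e_i^+$ and $\dot y_i=(w_i-w_i^+)+(w_{i-1}^+-w_i^+)/h$. Hence

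$$y_i^+\dot y_i\le2y_i^+e_i^++|e_i^+||\dot y_i|,$$

and the right side is nonnegative. Use $|a|=2\max(a,0)-a$ and $-y_i^+\dot y_i\le\frac12(y_i^2-(y_i^+)^2)$. This gives

$$\sum_i|y_i^+\dot y_i|\le\tfrac12\big(\|y\|^2-\|y^+\|^2\big)+C\mathcal E.$$

Thus (29) yields $\langle r^+,\dot y\rangle\ge\Psi(X^+)-\Psi(X)-C\epsilon\mathcal E$. Inserting this in (28) completes the proof. ∎

**Theorem 2.** Let $q_z,\omega_1>0$ and $q_{z'}\ge0$ be arbitrary. There is $M_0$, independent of $n$, $P$ and the initial state, such that the MPC (1)–(7) is uniformly globally stable for every horizon $P\ge1$ and every $M\ge M_0P^3$.

**Proof:** Put $\gamma=t/5$, $\gamma'=\min(\rho,\gamma)/2$ and

$$\mathcal L=V_P+2h(\rho-\gamma')\Psi+4h\gamma E.$$

In the next two displays, the quantities on the right are taken at the closed-loop step $k$. By (10) and Lemma 6,

$$V_P(X(k))-V_P(X(k-1))\le\rho\big(\|R^Jd\|^2-\|\nu\|^2\big)-tF+C\epsilon(s+F).$$

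Split the coefficient $\rho$ into $\rho-\gamma'$ and $\gamma'$. Apply Lemma 7 to the first part, and bound the second by $\gamma'(s-\|\nu\|^2)$. Adding $\gamma$ times (15) gives

$$\mathcal L(X(k))-\mathcal L(X(k-1))\le-(\gamma'-C\epsilon)\big(F+s+\|\nu\|^2\big).$$

Since $F\ge\|e\|^2$, this implies (16) for small $\epsilon$.

By Lemma 1(b) and (14),

$$\Big|\sum_i\sigma(r_i,y_i)\Big|\le\|r\|^2/\epsilon\le h\epsilon^3\|w\|^2\le h\epsilon^3\big(4E+2\|y\|^2\big).$$

For small $\epsilon$ it follows that $\Psi\ge-4h\epsilon^3E$ and $\mathcal L\ge V_P+2h\gamma E$. The same estimate, Lemma 2 and (14) give the upper bound on $\mathcal L$.

Fix such an $\epsilon$, which depends only on $h$, $\mu$, $\rho$ and $\kappa$, and take $M_0$ from Lemma 6. Lemma 3 completes the proof. ∎

**Remark 1.** Two examples show why the usual approaches depend on $n$.

First, suppose that all CAVs drive at $v_0$ and every gap is too long by $\epsilon_0$. To reach $z=z'=0$, the last CAV must gain $n\epsilon_0$ on the leader. A terminal equality therefore requires $P\ge n\epsilon_0/(\tau(v_{max}-v_0))$.

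Second, let $q_{z'}>0$ and $\Sigma=\sum_ig_i$. We have $\Sigma^+-\Sigma=-w_n^+/h$ and $|w_i|\le\sqrt{ns}$, so a step changes $\Sigma^2$ by at most $Cn^2\ell$. Start from $y=0$ and $w_i=i\epsilon_0$, with $\epsilon_0$ small. Then $\Sigma\ge n^2\epsilon_0/2$, so every trajectory converging to the origin costs at least $n^2\epsilon_0^2/C$. In contrast, $f_\rho(X)=(\mu+\rho)n\epsilon_0^2$. The ratio of optimal cost to stage cost thus grows at least linearly in $n$, even arbitrarily near the equilibrium. For fixed $M$ and large $n$, the penalty in (1) is therefore not a local control Lyapunov function in the sense of [2], [6].

## 4. Conclusion

For the platoon MPC (1)–(7), stability does not require a horizon that grows with the platoon. The terminal constraint can be dropped when the control weight satisfies (24). For arbitrary weights it can be replaced by a penalty whose weight is independent of platoon size. Both results hold from every admissible state, including when the constraints are active.

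The results assume nominal dynamics, equal weights across vehicles and a constant-speed leader. For short headways they also need the added limit (6). The constants are conservative, especially when that limit is tight. We do not settle whether, for large control weights, a sufficiently long horizon independent of $n$ gives global stability with no terminal penalty at all.
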